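\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\algname}{\textsc{sampledexp}}

\title{Online Optimization with Unconstrained Domains and Losses:\\ Removing the Exponential Penalty by Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm (\algname) for unconstrained online optimization that needs no bound on the gradient norm $\Lm$ or on the comparator $u$. On linear losses, with probability $1-\delta$, its regret is $\tilde O(\Lm+\|u\|\Lm\sqrt{T\log(2+\|u\|)/\delta})$. This bound has none of the exponential or polynomial penalties that deterministic algorithms must pay. On arbitrary convex losses, and for every outcome of its coins, the algorithm still has a bound with an exponential penalty, and one version improves the worst-case bound of Cutkosky and Boahen (2016). We prove a lower bound that matches the high-probability regret up to a universal constant, jointly in $T$, $\delta$ and all sufficiently large $\|u\|$. For an unknown horizon, a summability test determines which rates are attainable.
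\end{abstract}

\section{Online Convex Optimization with Randomized Learners}

Online Convex Optimization (OCO) \cite{zinkevich} models sequential decisions made against an adversary. On round $t$ the learner picks a point $w_t$ in a real Hilbert space $W$ and is then charged by a convex loss $\ell_t$. Its \emph{regret} against $u\in W$ is
\[
R_T(u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u)\le\sum_{t=1}^T g_t\cdot(w_t-u),\qquad g_t\in\partial\ell_t(w_t).
\]
Equality holds in Online Linear Optimization (OLO), where $\ell_t(w)=g_t\cdot w$. We use the usual conventions for randomized play:
\begin{description}
\item[Randomized Learner:] The point $w_t$ is a measurable function of the earlier losses and of a random seed $\omega$.
\item[Non-anticipating Adversary:] The adversary picks a linear loss $g_t$ knowing the algorithm and all earlier plays and coin flips, but not the coins flipped on round $t$. Every fixed sequence $g_1,g_2,\dots$ is such an adversary.
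\end{description}
Against a deterministic learner, a non-anticipating adversary can compute $w_t$ for itself.

We write $L_t=\max_{t'\le t}\|g_{t'}\|$ and $\Lm=L_T$, and we assume $\Lm>0$. Two quantities measure the growth of the gradients:
\[
\rho=\max\left(\{1\}\cup\left\{\|g_t\|/L_{t-1}:t\le T,\ L_{t-1}>0\right\}\right),\qquad K=1+\left\lfloor\log_2(\Lm/\|g_{\rm first}\|)\right\rfloor,
\]
where $L_0=0$ and $g_{\rm first}$ is the first non-zero gradient. A colon in a subscript denotes a sum, as in $\|g\|_{1:T}=\sum_{t\le T}\|g_t\|$. The notation $\tilde O$ hides logarithmic factors in $T$ and $1/\delta$.

If $\Lm$ is known, the optimal regret is of order $\Lm+\|u\|\Lm\sqrt{T\log(1+\|u\|T)}$ \cite{streeter12,coin}. Orabona and P\'al \cite{open} asked whether a bound of this kind is possible in OLO when $\Lm$ is unknown. Cutkosky and Boahen \cite{cb16} showed that an adversary who can predict $w_t$ forces an exponential penalty. Their algorithm \textsc{rescaledexp} achieves
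\begin{equation}\label{eqn:source}
R_T(u)=O\left(\Lm K\left[(\|u\|\log\|u\|+2)\sqrt T+\exp(8\rho^2)\right]\right).
\end{equation}
Later work has changed the shape of the penalty. For $\gamma\in(1/2,1]$, a leading term $\|u\|\Lm\sqrt T\log^\gamma(1+\|u\|T)$ can be paired with the penalty $\Lm\exp(O(\rho^{1/(2\gamma-1)}))$ \cite{cb17}. One can instead pay $\Lm(\|u\|^3+\sqrt T)$ \cite{artificial,mk20}, or $\|u\|^2+\Lm^2$ up to logarithms \cite{cm24}. Each of these three trade-offs comes with a lower bound, and the recent algorithms of \cite{zhao26,conic} also carry correction terms. Randomization does not help in expectation, since the lower bounds apply to the deterministic learner that plays $\E[w_t]$ \cite{cb17}. This leaves the following question: \emph{can a randomized learner avoid the penalty with high probability?}

A first attempt is to stay at the origin on most rounds and, with probability $p$, to play $1/p$ times the prediction of a known-$\Lm$ algorithm. An unexpectedly large gradient then finds the learner away from the origin with probability only $p$. However, the adversary can try again with a still larger gradient, up to $T$ times. Our remedy is to let $p$ grow in proportion to the time since the last such try. The adversary must then spend rounds to buy its chances, and their total is bounded.

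In this paper we answer the question for OLO. We first prove that a learner with failure probability $\delta$, and with regret at most $\epsilon\Lm$ at the origin, has regret of order at least $\|u\|\Lm\Psi(T,\delta,\log(\|u\|/\epsilon))$ when $\|u\|\ge\epsilon T^4$, where
\[
\Psi(T,\delta,\Lambda)=\sqrt{\frac{T\Lambda}{\delta}\log\left(1+\frac{\delta T}{\Lambda}\right)}
\]
(Section \ref{sec:lower}). We then present \algname, which attains this rate with no penalty term (Section \ref{sec:alg}). The question of \cite{open} therefore has a positive answer for randomized learners. One version of the algorithm always satisfies a bound stronger than (\ref{eqn:source}) on convex losses, and loses the exponential term with probability $1-\delta$ on linear ones.

The penalty-free guarantee has three restrictions, and each is necessary. The adversary must not see the current coin \cite{cb16}. The bound holds in probability rather than in expectation \cite{cb17}. Finally, it cannot extend to all convex losses (Proposition \ref{thm:convex}).

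\section{Lower Bounds for Randomized Learners with Unknown $\Lm$}\label{sec:lower}

The next theorem applies even if the learner knows $T$, $\epsilon$, $\delta$ and $U$, and the losses are fixed in advance. The idea of answering a large prediction with a much larger gradient comes from \cite{cb16,mk20}. Against a randomized learner this answer may miss, so we repeat it at increasing scales.

\begin{theorem}\label{thm:lower}
There is a universal constant $T_0$ with the following property. Let $T\ge T_0$, $\epsilon>0$, $0<\delta<1/12$ and $U\ge\epsilon T^4$. For every randomized learner on $W=\R$ there is a fixed sequence of linear losses $g_1,\dots,g_T$, not all zero, such that with probability greater than $\delta$,
\begin{equation}\label{eqn:failure}
R_t(0)>\epsilon L_t\ \text{ for some }t\le T,\qquad\text{or}\qquad R_T(U)\ge\frac{U\Lm}{125}\,\Psi\left(T,\delta,\log\frac U\epsilon\right).
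\end{equation}
The first $\lfloor T/2\rfloor$ gradients may be prescribed arbitrarily.
\end{theorem}

\begin{proof}
Suppose that (\ref{eqn:failure}) has probability at most $\delta$ on every non-zero sequence that extends the prescribed prefix. We construct a random extension, independent of $\omega$, on which it has probability greater than $\delta$. Averaging over the extension then gives a contradiction.

Let $\Lambda_0=\log(U/\epsilon)\ge4\log T$ and $N=\lfloor T/4\rfloor\ge T/5$. For $1\le n\le N$ put
\[
\theta_n=\frac{4\delta n}{N},\qquad \mu_n=\frac{m}{2(m+n)},\qquad D=\sum_{n=1}^N\mu_n,
\]
where $m$ is chosen so that $mD=N\Lambda_0/(64\delta)$. Such an $m\ge1$ exists, because $mD$ is continuous and unbounded in $m$ and is at most $N/4$ at $m=1$. Since $n\mu_n\le m/2$,
\begin{equation}\label{eqn:info}
\sum_{n=1}^N\theta_n\mu_n^2\le\frac{2\delta mD}{N}=\frac{\Lambda_0}{32}.
\end{equation}
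Let $v=N/m$. Comparison with an integral gives $D\ge\frac m2\log(1+\frac N{m+1})\ge\frac m4\log(1+v)$. Also $D\ge N\mu_N$ gives $1+N^2/(mD)\le1+2v(1+v)\le(1+v)^3$. Therefore
\begin{equation}\label{eqn:drift}
D^2\ge\frac{mD}{12}\log\left(1+\frac{N^2}{mD}\right)\ge\frac{\Psi(T,\delta,\Lambda_0)^2}{3840}.
\end{equation}
As $\Psi(T,\delta,\Lambda_0)^2/T\ge\min(\Lambda_0/\delta,T)\log2$, we may choose $T_0$ so that $D/2\ge\sqrt{8T}+5$.

Let $E_t$ be the event that $R_{t'}(0)\le\epsilon L_{t'}$ for all $t'\le t$. Call round $t$ \emph{large} if $E_{t-1}$ holds and $|w_t|>\epsilon$. We write $\Pr_\omega$ for probability over the seed with the gradients held fixed.

After the prefix, the adversary plays a series of \emph{attempts}. When an attempt starts on round $s$, it picks a scale $G>\sum_{t<s}|g_t|$ so large that $\Pr_\omega[R_{s-1}(0)<-\epsilon G]\le1/8$. On the $n$th round of the attempt, $t=s+n-1$, it computes $q_t=\Pr_\omega[\text{round $t$ is large}]$ and makes one of two moves.
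\begin{description}
\item[Drift, if $q_t\le\theta_n$:] Play $g_t=-G\xi_t$, where $\xi_t$ is a fresh random sign with mean $\mu_n$.
\item[Strike, if $q_t>\theta_n$:] Play a $g_t$ for which $\Pr_\omega[E_{t-1}\setminus E_t]\ge\theta_n/2$, and end the attempt.
\end{description}
A strike is always possible. Some sign $\sigma$ has $\Pr_\omega[E_{t-1},\ \sigma w_t>\epsilon]>\theta_n/2$. For each seed in this event, $g_t=\sigma G'$ violates $E_t$ once $G'$ is large enough, so a sufficiently large $G'$ works.

An attempt is \emph{completed} once it has $N$ drift rounds. After a strike, a new attempt starts if fewer than $N$ rounds have passed since the prefix. Otherwise, or after a completed attempt, all remaining gradients are zero. There are at most $N$ attempts, and they end by round $\lfloor T/2\rfloor+2N\le T$. The adversary never looks at $\omega$.

\medskip\noindent{\bf Step 1: Some attempt is completed.}
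Otherwise the attempts all end in strikes, and their lengths $n_1,n_2,\dots$ sum to at least $N$. The events $E_{t-1}\setminus E_t$ are disjoint. On this fixed sequence we would therefore have $\Pr_\omega[E_T^c]\ge\sum_i\theta_{n_i}/2\ge2\delta$, contrary to our assumption.

\medskip\noindent{\bf Step 2: Five exceptional events.}
Within an attempt, define
\[
Y_n=\epsilon(N-n+1)-R_{s+n-1}(0)/G.
\]
On a drift round we have $Y_n=Y_{n-1}-\epsilon+w_t\xi_t$, and $E_t$ implies $Y_n\ge0$. Similarly $E_{s-1}$ implies $Y_0\ge0$. Call a large drift round \emph{reckless} if $|w_t|>Y_{n-1}$. Probabilities are now over both the seed and the signs. Conditioning on the past means conditioning on $\omega$ and the earlier signs.
\begin{enumerate}
\item[(a)] Given the past, a reckless round makes $Y_n<0$ with probability at least $(1-\mu_n)/2\ge1/4$. The expected number of reckless rounds is thus at most $4\Pr[E_T^c]\le4\delta$. Except with probability $5\delta$, the event $E_T$ holds and no round is reckless.
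\item[(b)] Condition on the whole gradient sequence, which does not change the law of $\omega$. By the choice of $G$, the completed attempt has $Y_0\le\epsilon(N+2)\le4\epsilon N$, except with probability $1/8$.
\item[(c)] Let $\Gamma$ be the sum of $\mu_n^2$ over the large rounds of the completed attempt. Under the same conditioning, $q_t\le\theta_n$ and (\ref{eqn:info}) give $\E[\Gamma]\le\Lambda_0/32$. So $\Gamma\le\Lambda_0/4$, except with probability $1/8$.
\item[(d)] Let $\Pi_i$ be the product of $(1+w_t\xi_t/Y_{n-1})^{1/2}e^{-\mu_n^2/2}$ over the large, non-reckless drift rounds of attempt $i$, with empty products equal to $1$. For $|\beta|\le1$, Cauchy--Schwarz gives
\[
\tfrac{1+\mu_n}2\sqrt{1+\beta}+\tfrac{1-\mu_n}2\sqrt{1-\beta}\le\sqrt{1+\mu_n^2}\le e^{\mu_n^2/2}.
\]
Each factor therefore has conditional mean at most $1$, and $\E[\Pi_i]\le1$. By a union bound, every $\Pi_i$ is at most $8N$, except with probability $1/8$.
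\item[(e)] Let $M_i$ be the sum of $\xi_t-\mu_n$ over the drift rounds of attempt $i$. The summands are martingale differences with variance at most $1$ and the attempts are disjoint, so $\E[\sum_iM_i^2]\le T$. The completed attempt therefore has $\sum_t\xi_t\ge D-\sqrt{8T}$, except with probability $1/8$.
\end{enumerate}

\noindent{\bf Step 3: The regret.}
With probability at least $1/2-5\delta>\delta$, none of the exceptions occurs. Consider the completed attempt on this event. On large rounds $0\le Y_n\le Y_{n-1}(1+w_t\xi_t/Y_{n-1})$, and on other rounds $0\le Y_n\le Y_{n-1}$. Hence
\[
Y_N\le Y_0(8N)^2e^\Gamma\le256\epsilon N^3(U/\epsilon)^{1/4}\le4\epsilon T^3(U/\epsilon)^{1/4}\le4U,
\]
so that $R_T(0)\ge-4UG$. The gradients before this attempt have total size at most $G=\Lm$. Therefore
\[
R_T(U)=R_T(0)-Ug_{1:T}\ge UG\left(D-\sqrt{8T}-5\right)\ge U\Lm D/2.
\]
By (\ref{eqn:drift}), the second alternative in (\ref{eqn:failure}) holds.
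\end{proof}

A non-anticipating adversary can switch to zero losses as soon as $R_t(0)>\epsilon L_t$. Against such adversaries the theorem thus also applies to guarantees made only at time $T$.

The proof suggests what an algorithm should do. It can afford a large prediction with probability about $\delta n/T$ when $n$ rounds have passed since the last large gradient. With linear losses, these rare predictions can be scaled up to make up for the skipped rounds. With convex losses they cannot, and the argument of \cite{cb16} survives randomization.

\begin{proposition}\label{thm:convex}
For every $T\ge1$, $U>0$ and randomized learner on $\R$, there is a fixed sequence of convex losses, with largest Lipschitz constant $L>0$, such that with probability at least $1/3$ either $R_T(U)\ge ULT/4$ or $R_T(0)\ge UL/4$.
\end{proposition}

\begin{proof}
Run the learner on $\ell_t(w)=\max(U-w,0)$. If $w_t\le U/2$ on at least half of the rounds, then $R_T(U)\ge UT/4$, so we are done if this has probability at least $1/3$. Otherwise some $t$ has $\Pr[w_t>U/2]\ge1/3$. Replace $\ell_t$ by $w\mapsto4Tw$ and all later losses by zero. Then $L=4T$, and $w_t>U/2$ implies $R_T(0)\ge2TU-TU=UL/4$.
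\end{proof}

With $U=\exp(\sqrt T/(8c))$, the regret against some $u\in\{0,U\}$ exceeds $cL\sqrt T\,u\log u$ by at least $L\exp(\sqrt T/(8c))/8$.

\section{\algname}\label{sec:alg}

Like \textsc{rescaledexp} \cite{cb16}, our algorithm keeps a threshold $G$ for the gradient norms. A round with $\|g_t\|>G$ is a \emph{jump}, and every other round is \emph{ordinary}. A jump ends the current \emph{epoch} and resets the threshold to $2\|g_t\|$. Following \cite{blackbox}, we play $w_t=x_tz_t$, where the direction $z_t$ comes from gradient descent on the unit ball and $x_t\ge0$ is a magnitude.

The magnitude is a sum of bets. Betting and mixing over rates are standard tools \cite{coin,squint}. We keep one \emph{account} $i=(\eta,j)$ for each rate $\eta\in\{1,\frac12,\frac14,\dots\}$ and each target $j\in\{1,2,4,\dots\}$. Its wealth $X_i$ starts each epoch at $1$, and it stops betting once $X_i\ge e^j$. Given a parameter $\alpha\in[0,1]$, we set
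\[
\pi_i=\frac{\eta}{4j},\qquad\lambda_j=2j^\alpha,\qquad a_k=\frac1{4k\log^2(k+1)}.
\]
Then $\sum_i\pi_i=1$ and $\sum_{k\ge1}a_k\le1$. Account $i$ has weight $\pi_i$ and never stakes more than a fraction $1/\lambda_j$ of its wealth.

Two further ingredients deal with the jumps. First, the accounts normally bet only when a shared coin with bias $p_t$ comes up heads, and they then scale their bets by $1/p_t$. The bias increases during an epoch according to a non-increasing sequence $b_t\ge0$ with $\sum_tb_t\le1$. One may take $b_t=1/T$ for $t\le T$ if the horizon is known, and $b_t=a_t$ if it is not. The reweighting is the one used in label-efficient prediction \cite{label}. The benefit of taking risks at unpredictable times is familiar from the Big Match \cite{bigmatch} and from algorithmic randomness \cite{gamblers}.

Second, each account compares its wealth with a benchmark $\Phi_i$ that also counts the skipped rounds. While it is far behind, it ignores the coin. This rarely happens against a non-anticipating adversary, and it is what gives a guarantee for convex losses.

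\begin{algorithm}[ht]
\caption{\algname}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $\epsilon>0$, $\delta\in(0,1)$, $\alpha\in[0,1]$, sequence $(b_t)$.
\STATE {\bfseries Initialize:} $G\gets0$, $k\gets0$, $z_1\gets0$.
\FOR{$t=1,2,\dots$}
\STATE $x_t\gets0$
\IF{$k\ge1$}
\STATE $p_t\gets\frac\delta4(a_k+b_{s:t})$. Draw $Z_t\sim\mathrm{Bernoulli}(p_t)$. \quad // epoch $k$ began on round $s$
\STATE Account $i=(\eta,j)$ is \emph{active} if $t-s+1\ge j/\eta$, $p_t\ge\lambda_j\eta$ and $X_i<e^j$.
\STATE For active $i$: $f_i\gets\eta Z_t/p_t$ if $\Phi_i/X_i<A_{k,i}:=2/(\delta a_k\pi_i)$, and $f_i\gets\eta$ otherwise.
\STATE $x_t\gets\epsilon\sum_{i\text{ active}}\pi_if_iX_i$
\ENDIF
\STATE Play $w_t=x_tz_t$ and observe $g_t\in\partial\ell_t(w_t)$.
\STATE $z_{t+1}\gets$ projection of $z_t-g_t\sqrt{2/\|g\|^2_{1:t}}$ onto the unit ball \quad // $z_{t+1}=z_t$ if $g_t=0$
\IF{$\|g_t\|>G$}
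\STATE $G\gets2\|g_t\|$, $k\gets k+1$, $s\gets t+1$. For all $i$: $X_i\gets1$, $\Phi_i\gets1$.
\ELSIF{$k\ge1$}
\STATE $r_t\gets-g_t\cdot z_t/G$ \quad // $|r_t|\le1$
\STATE For active $i$: $X_i\gets X_i(1+f_ir_t)$ and $\Phi_i\gets\Phi_i\exp(\eta r_t-2\eta^2r_t^2/p_t)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Only $O(\log^2t)$ accounts can have been active by round $t$, so a round costs $O(d+\log^2t)$ arithmetic operations in $\R^d$. Multiplying all losses by a positive constant does not change the predictions. We say that the algorithm is \emph{caught} if $x_t\ne0$ on some jump.

\begin{theorem}\label{thm:main}
For $T\ge1$ with $b_T>0$ and $u\in W$, define
\[
\Lambda=\log\frac{96T^3(1+\|u\|/\epsilon)}{\delta},\qquad H=\frac1{\delta b_T},\qquad P=\exp\left(\min\left\{\rho^{1/\alpha},(T/2)^{1/(1+\alpha)}\right\}\right),
\]
where $\rho^{1/\alpha}=\infty$ if $\alpha=0$, and
\[
B=\min\left\{\Lm T,\ \ \Lm\sqrt{H\Lambda\left(\Lambda^\alpha+\log\left(1+\frac{T^2}{H\Lambda}\right)\right)},\ \ \sqrt{\frac{\Lambda^{1+\alpha}\Lm\|g\|_{1:T}}{\delta a_K}}\right\}.
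\]
\begin{enumerate}
\item For every sequence of gradients, every outcome of the coins, and all such $T$ and $u$, \algname\ satisfies
\[
R_T(u)\le\sum_{t=1}^Tg_t\cdot(w_t-u)\le4\epsilon\Lm+200\|u\|B+\epsilon\Lm P\cdot\one[\text{caught}].
\]
\item Against every non-anticipating adversary, the probability of ever being caught is at most $\delta$.
\end{enumerate}
\end{theorem}

For example, take $\alpha=0$ and $b_t=a_t$, which requires no knowledge of $T$, $\Lm$ or $u$. Against a non-anticipating adversary, with probability $1-\delta$ and simultaneously for all $T$ and $u$,
\[
R_T(u)\le4\epsilon\Lm+O\left(\|u\|\Lm\sqrt{T\Lambda\log^3(T+1)/\delta}\right).
\]
This has the $\|u\|\sqrt{\log\|u\|}$ dependence of the known-$\Lm$ algorithms, however fast the gradients grow. For a known horizon the bound is tight.

\begin{corollary}\label{thm:known}
Let $\alpha=0$ and $b_t=\one[t\le T]/T$. Against a non-anticipating adversary, with probability at least $1-\delta$, we have $R_t(0)\le4\epsilon L_t$ for all $t\le T$ and
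\[
R_T(u)\le4\epsilon\Lm+350\|u\|\Lm\Psi(T,\delta,\Lambda)\qquad\text{for all }u\in W.
\]
\end{corollary}

\begin{proof}
With $y=\delta T/\Lambda$, the first two terms of $B$ give $B^2\le\Lm^2(T\Lambda/\delta)\min\{y,1+\log(1+y)\}$. The minimum is at most $3\log(1+y)$.
\end{proof}

To compare with Theorem \ref{thm:lower}, run the algorithm with $\epsilon/4$ and let $\|u\|\ge\epsilon T^4$. If $\delta\ge1/T$, then $\Lambda=\Theta(\log(\|u\|/\epsilon))$. If $\delta<1/T$, then both values of $\Psi$ are $\Theta(T)$. In either case the bounds agree up to a universal constant. When $\|u\|/\epsilon$ is also polynomial in $T$ and $\delta\ge T^{-1/2}$, not knowing $\Lm$ thus costs a factor of order $\sqrt{\log(T)/\delta}$.

The next two corollaries are proved in Appendix \ref{sec:corollaries}. The first shows that an unknown horizon has an additional cost.

\begin{corollary}\label{thm:anytime}
Fix $\delta\in(0,1)$ and $W\ne\{0\}$. Let $h_T>0$ be non-decreasing, with $T\le h_T\le T^{3/2}$ for all large $T$. Then $\sum_T1/h_T<\infty$ if and only if there are a randomized learner and a constant $C>0$ such that, on every fixed infinite sequence of linear losses, with probability at least $1-\delta$,
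\begin{equation}\label{eqn:anytime}
R_T(u)\le CL_T\left(1+\|u\|\sqrt{h_T\log(2T)\log(2T(1+\|u\|))}\right)\qquad\text{for all $T$ and $u$.}
\end{equation}
\end{corollary}

The second corollary uses the normalization of (\ref{eqn:source}), which allows regret $\Lm\sqrt T$ at the origin and has no $T$ inside the logarithm.

\begin{corollary}\label{thm:compare}
Fix $\delta\in(0,1)$. There is an algorithm, with no knowledge of $T$, $\Lm$ or $u$, that for all convex losses and all outcomes of its coins satisfies
\[
R_T(u)\le O\left(\Lm\sqrt T\left[1+\sqrt K\log(K+1)\,\|u\|\log(e+\|u\|)\right]\right)+\Lm\exp\left(\min\left\{\rho,\sqrt{T/2}\right\}\right).
\]
The hidden constant depends only on $\delta$. Against a non-anticipating adversary, with probability at least $1-\delta$, the exponential term can be deleted for all $T$ and $u$.
\end{corollary}

The displayed bound implies (\ref{eqn:source}). An exponent linear in $\rho$ was already obtained in \cite{cb17}. What is new is that the same algorithm avoids the exponential term altogether on linear losses.

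We prove Theorem \ref{thm:main} one epoch at a time. Fix $T$ and $u$, and write $U=\|u\|$. Let $j_\star$ be the power of two in $[\Lambda,2\Lambda)$, and let $\lambda_\star=2j_\star^\alpha$. The following two lemmas are proved in Appendix \ref{sec:lemmas}.

\begin{lemma}\label{thm:ratio}
Throughout epoch $k\ge1$, every account satisfies $\Phi_i/X_i\le3A_{k,i}$. Against a non-anticipating adversary, with probability at least $1-\delta/2$, no ratio $\Phi_i/X_i$ reaches $A_{k,i}$ in any epoch.
\end{lemma}

\begin{lemma}\label{thm:epoch}
Consider an epoch $k\ge1$ with threshold $G$, cut off at time $T$. Let $I$ be its set of ordinary rounds and $\tau$ the jump that ends it. For $\eta\in2^{\mathbb Z}$ put
\[
\Sigma_k(\eta)=\frac{3j_\star}\eta+\sum_{t\in I:\,p_t<\lambda_\star\eta}|r_t|+2\eta\sum_{t\in I:\,p_t\ge\lambda_\star\eta}\frac{r_t^2}{p_t},
\]
and let $\Sigma_k=\inf_\eta\Sigma_k(\eta)$. For every outcome of the coins,
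\[
\sum_{t\in I\cup\{\tau\}}(g_t\cdot z_t)(x_t-U)\le\epsilon G+UG\Sigma_k+\|g_\tau\|\left(U+\frac{\epsilon P}2\one[x_\tau\ne0]\right).
\]
The terms involving $\tau$ are omitted if the epoch has no jump by time $T$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with part 2. Whether round $t$ is a jump is determined by the past and $g_t$. Given these, $Z_t=1$ with probability $p_t$. Each epoch has at most one jump, and the epochs are disjoint intervals. On every run, therefore,
\[
\sum_{\text{jumps $t$ in epochs }k\ge1}p_t\le\frac\delta4\left(\sum_ka_k+\sum_tb_t\right)\le\frac\delta2.
\]
So the probability that $Z_t=1$ on some jump is at most $\delta/2$. If this does not happen and no ratio reaches $A_{k,i}$, then $x_t=0$ on every jump. Lemma \ref{thm:ratio} completes part 2.

For part 1, we use the standard guarantee of projected gradient descent with our step sizes \cite{conditioning}: $\sum_{t\le T}g_t\cdot(z_t-z)\le2\sqrt{2\|g\|^2_{1:T}}$ for all $\|z\|\le1$. It implies
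\begin{equation}\label{eqn:direction}
\sum_{t=1}^Tg_t\cdot(w_t-u)\le\sum_{t=1}^T(g_t\cdot z_t)(x_t-U)+3U\sqrt{\|g\|^2_{1:T}}.
\end{equation}
The thresholds set by time $T$ satisfy $2G_k<G_{k+1}$ and $G_k\le2\Lm$. Hence there are at most $K$ of them, $\sum_kG_k\le4\Lm$, and the norms of the jumps sum to at most $2\Lm$. Epoch $0$ has $x_t=0$ and contributes at most $U\|g_{\rm first}\|$. Each term in the definition of $B$ is at least $\sqrt{\Lm\|g\|_{1:T}}$, because $H\ge T$ and $\Lambda\ge1$. Thus $2\Lm+3\sqrt{\|g\|^2_{1:T}}\le5B$, and summing Lemma \ref{thm:epoch} over the epochs gives
\[
\sum_{t=1}^Tg_t\cdot(w_t-u)\le4\epsilon\Lm+U\sum_kG_k\Sigma_k+5UB+\epsilon\Lm P\cdot\one[\text{caught}].
\]
It remains to show that $\sum_kG_k\Sigma_k$ is at most $176$ times each of the three terms of $B$. Let $v_k=\sum_{t\in I}|r_t|$ for epoch $k$, so that $\sum_kG_kv_k\le\|g\|_{1:T}$.

\medskip\noindent{\bf First term:}
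Letting $\eta\to\infty$ gives $\Sigma_k\le v_k$, so $\sum_kG_k\Sigma_k\le\Lm T$.

\medskip\noindent{\bf Second term:}
On the $n$th round of an epoch, $p_t\ge\delta nb_T/4=n/(4H)$. At most $4H\lambda_\star\eta$ rounds therefore have $p_t<\lambda_\star\eta$. On the others, $p_t\ge\max\{2\eta,n/(4H)\}\ge(8H\eta+n)/(8H)$. Summing $1/p_t$ over $n\le T$ yields
\[
\Sigma_k(\eta)\le\frac{3j_\star}\eta+4H\lambda_\star\eta+16H\eta\log\left(1+\frac T{8H\eta}\right).
\]
Put $y=T^2/(H\Lambda)$, $M=\Lambda^\alpha+\log(1+y)$ and $\bar\eta=\sqrt{\Lambda/(HM)}$. Choose $\eta\in2^{\mathbb Z}\cap(\bar\eta/2,\bar\eta]$. Then $\lambda_\star\le4M$, and the logarithm is at most
\[
\log\left(1+\sqrt{yM}\right)\le\tfrac12\log(1+y)+\tfrac12\log(1+M)\le M.
\]
Hence $\Sigma_k\le(12+16+16)\sqrt{H\Lambda M}$, and $\sum_kG_k\Sigma_k\le176\Lm\sqrt{H\Lambda M}$.

\medskip\noindent{\bf Third term:}
We always have $p_t\ge q:=\delta a_K/4$. Since $\lambda_\star\ge2$ and $|r_t|\le1$, each round contributes at most $\lambda_\star\eta|r_t|/p_t$ to $\Sigma_k(\eta)$. Thus $\Sigma_k(\eta)\le3j_\star/\eta+\lambda_\star\eta v_k/q$. If $v_k=0$ then $\Sigma_k=0$. Otherwise, rounding $\sqrt{j_\star q/(\lambda_\star v_k)}$ down to a power of two gives $\Sigma_k\le7\sqrt{\lambda_\star j_\star v_k/q}$. By $\lambda_\star j_\star\le8\Lambda^{1+\alpha}$ and Cauchy--Schwarz,
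\[
\sum_kG_k\Sigma_k\le7\sqrt{\frac{8\Lambda^{1+\alpha}}q}\sqrt{4\Lm\|g\|_{1:T}}\le80\sqrt{\frac{\Lambda^{1+\alpha}\Lm\|g\|_{1:T}}{\delta a_K}}.\qedhere
\]
\end{proof}

\section{Conclusions}

In OLO, the penalty for not knowing $\Lm$ can be exchanged for a probability of failure. \algname\ makes this exchange at the optimal rate $\|u\|\Lm\Psi(T,\delta,\log(\|u\|/\epsilon))$, and it falls back on a bound with an exponential penalty when it is caught. No such exchange is possible for general convex losses, where we do not improve the trade-offs of \cite{cb17,mk20,cm24}. For randomized learners with unknown $\Lm$, OCO is therefore exponentially harder than OLO.

Our lower bound requires $\|u\|\ge\epsilon T^4$, and the exact rate for smaller comparators remains open. We also do not know how far the dependence on $T$ can be replaced by a dependence on $\|g\|^2_{1:T}$ when there are many jumps.

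{\small
\begin{thebibliography}{99}
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\bibitem{streeter12} M.~Streeter and H.~B. McMahan. No-regret algorithms for unconstrained online convex optimization. In \emph{NIPS}, 2012.
\bibitem{coin} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NIPS}, 2016.
\bibitem{open} F.~Orabona and D.~P\'al. Open problem: Parameter-free and scale-free online algorithms. In \emph{COLT}, 2016.
\bibitem{cb16} A.~Cutkosky and K.~Boahen. Online convex optimization with unconstrained domains and losses. In \emph{NIPS}, 2016. arXiv:1703.02622.
\bibitem{cb17} A.~Cutkosky and K.~Boahen. Online learning without prior information. In \emph{COLT}, 2017.
\bibitem{artificial} A.~Cutkosky. Artificial constraints and Lipschitz hints for unconstrained online learning. arXiv:1902.09013, 2019.
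\bibitem{mk20} Z.~Mhammedi and W.~M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. In \emph{COLT}, 2020.
\bibitem{cm24} A.~Cutkosky and Z.~Mhammedi. Fully unconstrained online learning. In \emph{NeurIPS}, 2024.
\bibitem{zhao26} Y.~Zhao, A.~Jacobsen, N.~Cesa-Bianchi, and P.~Zhao. Gradient-variation regret bounds for unconstrained online learning. In \emph{COLT}, 2026.
\bibitem{conic} J.~Grand-Cl\'ement, J.~Kwon, and F.~Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
\bibitem{blackbox} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem{squint} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem{label} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51(6), 2005.
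\bibitem{bigmatch} D.~Blackwell and T.~S. Ferguson. The big match. \emph{Annals of Mathematical Statistics}, 39(1), 1968.
\bibitem{gamblers} L.~Bienvenu, V.~Delle Rose, and T.~Steifer. Probabilistic vs deterministic gamblers. arXiv:2112.04460, 2021.
\bibitem{conditioning} M.~Streeter and H.~B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
\bibitem{combining} A.~Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019.
\bibitem{dynamic} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.
\bibitem{pde} Z.~Zhang, A.~Cutkosky, and I.~Paschalidis. PDE-based optimal strategy for unconstrained online learning. In \emph{ICML}, 2022.
\end{thebibliography}}

\appendix

\section{Proofs of Lemmas \ref{thm:ratio} and \ref{thm:epoch}}\label{sec:lemmas}

We have $p_t\le\delta/2\le1/2$, so every active account satisfies
\begin{equation}\label{eqn:stake}
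0\le f_i\le\eta/p_t\le1/\lambda_j\le1/2,\qquad\eta\le1/4.
\end{equation}
In particular, all wealths stay positive.

\subsection{Wealth and benchmark}

\begin{proof}[Proof of Lemma \ref{thm:ratio}]
Fix $k$ and $i$. Let $Q$ be the ratio $\Phi_i/X_i$ during epoch $k$. We set $Q=1$ before that epoch and keep it at its final value afterwards. It changes only on ordinary rounds where $i$ is active, and it is then multiplied by
\begin{equation}\label{eqn:factor}
\frac{\exp(\eta r_t-2\eta^2r_t^2/p_t)}{1+f_ir_t}\le\exp(\eta r_t-2\eta^2r_t^2/p_t)\left(1-f_ir_t+2f_i^2r_t^2\right).
\end{equation}
Here we used (\ref{eqn:stake}) and the inequality $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$.

\medskip\noindent{\bf Case 1: $Q\ge A_{k,i}$.}
Then $f_i=\eta$. Since $p_t\le1$ and $1+x\le e^x$, the right side of (\ref{eqn:factor}) is at most $1$.

\medskip\noindent{\bf Case 2: $Q<A_{k,i}$.}
The left side of (\ref{eqn:factor}) is at most $2e^{1/4}<3$. If the adversary is non-anticipating, then given the past and $g_t$ we have $\E[f_i]=\eta$ and $\E[f_i^2]=\eta^2/p_t$. The right side then has conditional mean at most $1$.

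\medskip
By induction, $Q\le3A_{k,i}$ always. Against a non-anticipating adversary, $Q$ is a non-negative supermartingale that starts at $1$. By Ville's maximal inequality, it ever reaches $A_{k,i}$ with probability at most $1/A_{k,i}=\delta a_k\pi_i/2$. Summing over $k$ and $i$ proves the lemma.
\end{proof}

\subsection{Regret in one epoch}

\begin{proof}[Proof of Lemma \ref{thm:epoch}]
On an ordinary round, $(g_t\cdot z_t)x_t=-Gr_tx_t$, which is $\epsilon G$ times the decrease in $\sum_i\pi_iX_i$. From now on, let $X_i$ and $\Phi_i$ denote the values after all rounds of $I$. Then
\[
\sum_{t\in I}(g_t\cdot z_t)x_t=\epsilon G\left(1-\sum_i\pi_iX_i\right).
\]

Now consider the jump. It costs nothing if $x_\tau=0$. Otherwise, by (\ref{eqn:stake}), an active account $i=(\eta,j)$ contributes at most $\epsilon\pi_iX_i\|g_\tau\|/\lambda_j$ to $(g_\tau\cdot z_\tau)x_\tau$. Note that $\|g_\tau\|\le\rho L_{\tau-1}\le\rho G$. If $j^\alpha\ge\rho$, the contribution is thus at most $\epsilon G\pi_iX_i/2$. If $j^\alpha<\rho$, we use $X_i<e^j$ and $X_i\le(1+1/\lambda_j)^T$ to get
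\[
\log X_i\le\min\left\{j,\frac T{2j^\alpha}\right\}\le\min\left\{\rho^{1/\alpha},(T/2)^{1/(1+\alpha)}\right\}.
\]
In this case the contribution is at most $\epsilon\pi_iP\|g_\tau\|/2$. Writing $S=\sum_{t\in I}r_t$, we conclude that
\[
\sum_{t\in I\cup\{\tau\}}(g_t\cdot z_t)(x_t-U)\le\epsilon G+G\left(US-\frac\epsilon2\sum_i\pi_iX_i\right)+\|g_\tau\|\left(U+\frac{\epsilon P}2\one[x_\tau\ne0]\right).
\]

It remains to prove, for every $\eta\in2^{\mathbb Z}$, that
\begin{equation}\label{eqn:goal}
US-\frac\epsilon2\sum_i\pi_iX_i\le U\Sigma_k(\eta).
\end{equation}
If $\eta>1$, every round has $p_t<\lambda_\star\eta$, so $S\le\Sigma_k(\eta)$. If $j_\star/\eta>T$, then $S\le T\le\Sigma_k(\eta)$. Otherwise $i=(\eta,j_\star)$ is an account with $\pi_i\ge1/(4T)$, and there are two cases.

\medskip\noindent{\bf Case 1: $X_i\ge e^{j_\star}$.}
Then $\frac\epsilon2\pi_iX_i\ge\epsilon e^\Lambda/(8T)\ge UT\ge US$, so the left side of (\ref{eqn:goal}) is at most zero.

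\medskip\noindent{\bf Case 2: $X_i<e^{j_\star}$.}
A wealth that reaches its target does not change again in the epoch, so this account never reached it. It was therefore active on exactly the set $I'$ of rounds in $I$ with $t-s+1\ge j_\star/\eta$ and $p_t\ge\lambda_\star\eta$. Since $k\le T$ and $\log^2(T+1)\le T$, we have $a_k\ge1/(4T^2)$, and so $3A_{k,i}\le96T^3/\delta\le e^{j_\star}$. Lemma \ref{thm:ratio} now gives
\[
\sum_{t\in I'}\left(\eta r_t-\frac{2\eta^2r_t^2}{p_t}\right)=\log\Phi_i\le\log X_i+\log(3A_{k,i})\le2j_\star.
\]
Thus $\sum_{t\in I'}r_t\le2j_\star/\eta+2\eta\sum_{t\in I'}r_t^2/p_t$. At most $j_\star/\eta$ rounds have $t-s+1<j_\star/\eta$, and each adds at most $1$ to $S$. Every other round of $I\setminus I'$ has $p_t<\lambda_\star\eta$ and adds at most $|r_t|$. Hence $S\le\Sigma_k(\eta)$, which proves (\ref{eqn:goal}).
\end{proof}

\section{Proofs of Corollaries \ref{thm:anytime} and \ref{thm:compare}}\label{sec:corollaries}

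\subsection{Unknown horizon}

\begin{proof}[Proof of Corollary \ref{thm:anytime}]
Suppose $\sigma=\sum_t1/h_t$ is finite. Apply Theorem \ref{thm:main} with $\epsilon=1$, $\alpha=0$ and $b_t=1/(\sigma h_t)$. Then $H=\sigma h_T/\delta$ and $T^2/(H\Lambda)\le T$, so the second term of $B$ gives (\ref{eqn:anytime}).

Suppose instead that the series diverges, and fix any learner and any $C>0$. By taking all gradients and comparators on one line, we may assume $W=\R$. Put $c=\min\{1/13,(400C)^{-2}\}$ and $\delta_T=cT/h_T$. For all large $T$ we have $\delta_T<1/12$ and
\[
\Psi(T,\delta_T,4\log T)^2\ge\frac{4h_T\log T}c\log\left(1+\frac{c\sqrt T}{4\log T}\right)\ge\frac{h_T\log^2T}c.
\]
For $U=CT^4$ and large $T$, the right side of (\ref{eqn:anytime}) at $u=U$ is at most $3CL_TU\sqrt{h_T}\log T$. Since $400/125>3$, either alternative in (\ref{eqn:failure}), with $\epsilon=C$ and confidence parameter $\delta_T$, violates (\ref{eqn:anytime}).

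We build a fixed sequence by repeatedly doubling its length, starting from a large power of two. Let $F_T$ be the set of seeds for which the inequality in (\ref{eqn:anytime}) holds at all times up to $T$ and for all $u$. Suppose $g_1,\dots,g_{T/2}$ have been chosen. If $\Pr[F_{T/2}]=0$ we are done. Otherwise, conditioning the seed on $F_{T/2}$ defines another randomized learner. Theorem \ref{thm:lower}, applied to that learner and this prefix, gives an extension with $\Pr[F_T]\le(1-\delta_T)\Pr[F_{T/2}]$. By Cauchy condensation, $\sum_i\delta_{2^i}=\infty$. So (\ref{eqn:anytime}) fails with probability one on the resulting sequence.
\end{proof}

\subsection{Removing $T$ from the logarithm}

We handle small comparators with a deterministic learner built from known parts: adding predictions \cite{combining}, restricting them to a growing interval \cite{artificial}, and the surrogate losses of \cite{dynamic}. We also use the following result of \cite{pde}. There is a deterministic algorithm on $\R$ whose predictions $\tilde y_t$ satisfy, for all $\tilde r_t\in[-1,1]$, all $n$ and all $U\ge0$,
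\[
\sum_{t=1}^n\tilde r_t(U-\tilde y_t)=O\left(\sqrt n\left(1+U\sqrt{\log(e+U)}\right)\right).
\]

\begin{proof}[Proof of Corollary \ref{thm:compare}]
Start a fresh copy of this algorithm in each epoch $k\ge1$. Let $y_t$ be the projection of $\tilde y_t$ onto $[-\sqrt t,\sqrt t]$, and let $y_t=0$ in epoch $0$. On an ordinary round, feed it $\tilde r_t=r_t$ if $r_t(\tilde y_t-y_t)\le0$, and $\tilde r_t=0$ otherwise. In the second case $r_ty_t=|r_t|\sqrt t$, so in both cases
\[
r_t(U-y_t)\le\tilde r_t(U-\tilde y_t)+U\one[t<U^2].
\]
Multiply by $G_k$ and sum over all ordinary rounds. The jumps add at most $2\Lm(\sqrt T+U)$. For $0\le U\le T^{1/4}$ we have $U^3\le U\sqrt T$, and therefore
\begin{equation}\label{eqn:small}
\sum_{t=1}^T(g_t\cdot z_t)(y_t-U)=O\left(\Lm\sqrt T\left(1+U\sqrt{\log(e+U)}\right)\right).
\end{equation}

Run \algname\ with $\epsilon=1$, $\alpha=1$ and $b_t=a_t$, but play $(x_t+y_t)z_t$. Theorem \ref{thm:main} still bounds the linearized regret of the points $x_tz_t$, since part 1 holds for every sequence of gradients.

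If $\|u\|\le T^{1/4}$, compare $x_tz_t$ with $0$ by Theorem \ref{thm:main}. Compare $y_tz_t$ with $u$ by (\ref{eqn:small}) and (\ref{eqn:direction}), which holds for any sequence of magnitudes.

If $\|u\|>T^{1/4}$, compare $y_tz_t$ with $0$ by (\ref{eqn:small}), and $x_tz_t$ with $u$ by Theorem \ref{thm:main}. In this case $\Lambda=O(\log(e+\|u\|))$, so the third term of $B$ is $O(\Lm\sqrt{TK}\log(K+1)\log(e+\|u\|))$.

In both cases the only exponential term is $\Lm P\cdot\one[\text{caught}]$, with $P=\exp(\min\{\rho,\sqrt{T/2}\})$. Part 2 of Theorem \ref{thm:main} gives the final claim.
\end{proof}

\end{document}
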